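# Kernel Heterogeneous Domain Alignment With a Small Latent Space: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kernel heterogeneous domain alignment* (KHDA) fits two $K$-class classifiers on one representation of dimension $d$. Its closed-form solution requires $d\ge 2K$, and in that range neither classifier constrains the other. We ask how well KHDA can be solved when $d<2K$, so that the representation must be shared. This is low-rank approximation under two different metrics. We give a deterministic polynomial-time algorithm that uses only $d$ dimensions and whose excess loss is within a factor $O(\log(d+1))$ of the optimum. With $(1+\epsilon)d$ dimensions, the factor is $O(\log(1/\epsilon))$. Neither factor depends on the sample size, the number of classes, or the conditioning of the kernels. The guarantees also cover weighted low-rank approximation with two distinct columns of positive weights. The algorithm rounds a semidefinite program by solving interval covering problems, and we prove that both factors are optimal for this program.

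**Index Terms**—Heterogeneous domain adaptation, weighted low-rank approximation, approximation algorithms

## 1 Introduction

*Semi-supervised heterogeneous domain adaptation* (SsHeDA) uses labeled data from one feature space to help with classification in another. Fang *et al.* [1] explain this help through the target transformation: it must be compatible with the source, so fewer candidates remain. Their algorithm KHDA has two branches on a common $d$-dimensional representation. One branch fits the target data, and the other fits both domains.

Fang *et al.* solve KHDA when $d\ge2K$, where $K$ is the number of classes [1, Theorems 7 and 8]. Such a latent space can hold both classifiers separately, and the objective splits into two independent regressions. The source constrains the target branch through the representation only when $d<2K$. Can a nearly optimal representation still be found efficiently in that range?

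The difficulty is that the branches measure error in different metrics. A singular value decomposition (SVD) in one metric may be arbitrarily poor in the other, while a separate SVD for each branch uses $2d$ dimensions. We show that a logarithmic loss suffices with no extra dimension. The paper makes three contributions.

1) We give an $O(\log(d+1))$-approximation in dimension $d$, and an $O(\log(1/\epsilon))$-approximation in dimension $(1+\epsilon)d$.
2) We express the problem as a matching between orthonormal families, and determine the worst-case gap of its semidefinite relaxation up to a constant factor.
3) We give an exact formula for the version in which errors are measured in operator norm.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main guarantee. Sections 5 and 6 present the relaxation and the algorithm, and Section 7 concludes. The appendices contain the proofs.

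## 2 Related Work

### 2.1 Shared Representations

Wu *et al.* [2] observed that a sufficiently wide shared layer allows no transfer between linear tasks. They also solved the case of identical covariates by an SVD. Remark 1 is the KHDA instance of their observation.

### 2.2 Weighted Low-Rank Approximation

One metric is handled by the Eckart–Young theorem [3], whereas general weights make the problem NP-hard [4].

• *Parameterized Algorithms.* For two distinct columns of weights, Razenshteyn *et al.* [5] obtain a $(1+\epsilon)$-approximation in time $2^{O(d^2/\epsilon)}\mathrm{poly}(n)$. For a regularized objective, Ban *et al.* [6] replace the rank in the exponent by a statistical dimension.

• *Relaxed Outputs.* The algorithms in [7], [8] allow larger rank and additive error. Woodruff and Yasuda [9] obtain relative error with an output that need not have low rank.

### 2.3 Comparison With Existing Study

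• *Guarantees.* To our knowledge, Theorem 2 is the first polynomial-time logarithmic approximation for two arbitrary metrics that keeps the prescribed rank.

• *Techniques.* Lemma 2 is due to Karow [10], and we include a constructive proof. Our relaxation resembles that of Gilman *et al.* [11] for sums of quadratic forms over orthonormal frames. Tracking a spectral potential through rank-one updates follows the approach of Spielman and Srivastava [12]. The new step reduces a continuum of eigenvalue constraints to interval covering.

## 3 Problem Setting and Concepts

### 3.1 Problem Setting

Let $n$ be the total number of source and target points, and fix the pseudo labels. KHDA chooses $\Theta\in\mathbb R^{n\times d}$ and $\Gamma,\Gamma^*\in\mathbb R^{d\times K}$. Put $Z_0=\Theta\Gamma$ and $Z_1=\Theta\Gamma^*$. In the notation of [1, Eq. (29)], define

$$
\begin{aligned}
Q_0&=\mathbf K(\mathbf A^2+\rho\mathbf M+\rho\mathbf L)\mathbf K+\sigma\mathbf K, & B_0&=Q_0^{-1}\mathbf K\mathbf A^2\mathbf Y,\\
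Q_1&=\lambda\big[\mathbf K(\mathbf A^{*2}+\rho\mathbf M^*+\rho\mathbf L^*)\mathbf K+\sigma\mathbf K\big], & B_1&=\lambda Q_1^{-1}\mathbf K\mathbf A^{*2}\mathbf Y.
\end{aligned}
$$

Here $\mathbf K$ is the block-diagonal kernel matrix and $\mathbf Y$ is the label matrix. The matrices $\mathbf A^2,\mathbf M,\mathbf L$ and their starred versions are positive semidefinite sample-weight, mean-discrepancy and Laplacian matrices. We assume $\mathbf K\succ0$, $\sigma,\lambda>0$ and $\rho\ge0$, so that $Q_i\succ0$.

Write $\|X\|_i^2=\operatorname{tr}(X^\top Q_iX)$. Completing the square shows that the KHDA loss exceeds its minimum at $d\ge 2K$ by

$$\mathcal E(Z_0,Z_1)=\|Z_0-B_0\|_0^2+\|Z_1-B_1\|_1^2 .$$

**Problem 1 (Shared Representation).** *Given positive definite $Q_0,Q_1$, matrices $B_0,B_1\in\mathbb R^{n\times K}$, and $d\ge1$, minimize $\mathcal E(Z_0,Z_1)$ subject to $\operatorname{rank}[Z_0,Z_1]\le d$. Denote the minimum by $\mathcal E_d$.*

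A rank factorization of $[Z_0,Z_1]$ recovers $\Theta,\Gamma,\Gamma^*$. Our guarantees hold for all inputs to Problem 1. Diagonal $Q_i$ give weighted low-rank approximation with two distinct columns of positive weights.

**Remark 1.** If $d\ge2K$, the solution is $Z_i=B_i$. Since $\mathbf A,\mathbf M,\mathbf L$ vanish outside the target block, the target classifier given by $B_0$ depends on neither $\lambda$ nor the source data. In [1, Algorithm 1], the branches then interact only through pseudo labels and the combination of their predictions.

### 3.2 Concepts

• *Matrices.* We write $|\cdot|$ for the Euclidean norm, $\lambda_j$ for the $j$th largest eigenvalue, and $n_+$ for the number of positive eigenvalues.

• *Conditioning.* Suppose $\operatorname{rank}[B_0,B_1]>d$, since otherwise $\mathcal E_d=0$. Let $q_-$ and $q_+$ be the smallest and largest eigenvalues among those of $Q_0,Q_1$. Put

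$$\underline e=q_-\lambda_{d+1}(B_0B_0^\top+B_1B_1^\top),\qquad \bar e=q_+\|[B_0,B_1]\|_F^2,\qquad \chi=\bar e/\underline e .$$

Then $\underline e\le\mathcal E_d$ and $\chi\ge q_+/q_-$. For rational inputs, $\log\chi$ is polynomial in the input length.

• *Computation.* We count real arithmetic operations. Eigendecomposition, univariate root finding, and the solution of semidefinite programs of polynomial size are treated as exact polynomial-time primitives.

**Definition 1 (Links and Matchings).** *A link is a triple $(u,v,t)$ with $u,v\in\mathbb R^K$ and $t>0$. Its cost is*

$$
\begin{aligned}
c_t(u,v)&=\min\{\|e\|_0^2+\|f\|_1^2:\ B_0u-e=t(B_1v-f)\}\\
&=(B_0u-tB_1v)^\top(Q_0^{-1}+t^2Q_1^{-1})^{-1}(B_0u-tB_1v).
\end{aligned}\tag{1}
$$

*A matching is a family of links in which the vectors $u$ are orthonormal and the vectors $v$ are orthonormal.*

A link makes a combination of class scores in one branch proportional to a combination in the other. This saves one latent dimension.

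## 4 Theoretical Foundation for Small Latent Spaces

### 4.1 Reformulation as a Matching

**Lemma 1.** *If $K\le d<\min\{2K,n\}$, then $\mathcal E_d$ is the infimum of the total cost over matchings with $2K-d$ links.*

### 4.2 Common Positive Subspaces

**Lemma 2 (Karow [10]).** *Let $H_0,H_1$ be real symmetric, and put $H_\tau=(1-\tau)H_0+\tau H_1$. They are both positive definite on some common subspace of dimension $r$ if and only if $n_+(H_\tau)\ge r$ for every $\tau\in[0,1]$.*

Given a positive lower bound on $\min_\tau\lambda_r(H_\tau)$, our proof finds the subspace in polynomial time. The lemma directly settles the operator-norm version of Problem 1.

**Theorem 1.** *For $d<n$,*

$$
\min_{\operatorname{rank}[Z_0,Z_1]\le d}\ \max_{i}\|Q_i^{1/2}(Z_i-B_i)\|_{\rm op}^2
=\max_{0\le\tau\le1}\lambda_{d+1}(J_\tau^{-1}S_\tau),
$$

*where $J_\tau=(1-\tau)Q_0^{-1}+\tau Q_1^{-1}$ and $S_\tau=(1-\tau)B_0B_0^\top+\tau B_1B_1^\top$.*

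### 4.3 Main Result

Passing from operator norm to the KHDA loss can cost a factor of order $K$. The next theorem reduces the loss to a logarithm.

**Theorem 2 (Approximation Guarantee).** *There is an absolute constant $C$ with the following property. For every input to Problem 1 and every $0<\epsilon\le1/2$, the deterministic Algorithm 1 returns $Z_0,Z_1$ with*

$$\operatorname{rank}[Z_0,Z_1]\le d+\lfloor\epsilon d\rfloor,\qquad \mathcal E(Z_0,Z_1)\le C\log(1/\epsilon)\,\mathcal E_d .$$

*Its running time is polynomial in $n$, $K$, $1/\epsilon$ and $\log\chi$. In particular, $\epsilon=1/(d+1)$ gives rank at most $d$ and excess loss at most $C\log(d+1)\,\mathcal E_d$.*

**Remark 2.** Suppose some $d$-dimensional representation has branch errors at most $\alpha_0,\alpha_1>0$. Applying Theorem 2 to the metrics $Q_i/\alpha_i$ gives error at most $2C\log(d+1)\alpha_i$ in each branch. Thus the branches can have separate budgets, in the spirit of the constrained problem [1, Eq. (11)].

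## 5 From the Theory to a Convex Program

### 5.1 Reducing the Number of Columns

If $K>d$, let $O_i$ contain the top $d$ right singular vectors of $Q_i^{1/2}B_i$, and replace $B_i$ by $B_iO_i$. This does not increase the optimum. A reduced solution $Z_i$ lifts to $Z_iO_i^\top$ with the same joint rank. Lifting adds the error

$$\sum_i\|B_i(I-O_iO_i^\top)\|_i^2\le\mathcal E_d,\tag{2}$$

by the Eckart–Young theorem in each branch.

From now on, $B_i$ and $K$ refer to the reduced input, so $K\le d<2K$. The numbers $\mathcal E_d,\underline e,\bar e,\chi$ keep their original values. Set

$$m=2K-d,\qquad r=m-\lfloor\epsilon d\rfloor,\qquad \delta=\epsilon/128,\qquad\theta=2^{-16}.$$

### 5.2 Fractional Matchings

Let $\mathcal G$ consist of the integer powers of $1+\delta$ in $[1/(2d\chi),4d\chi]$. Let $C_t$ be the $2K\times2K$ matrix of the quadratic form $c_t$. For each $t\in\mathcal G$, take a variable $X_t\succeq0$ with $K\times K$ diagonal blocks $X_t^0,X_t^1$. The relaxation is

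$$
\begin{aligned}
\nu=\min\ &\sum_t\operatorname{tr}(C_tX_t)\\
\text{subject to }\ &\sum_tX_t^i\preceq(1-\delta)I\quad(i=0,1),\\
&\sum_t\min\{\operatorname{tr}X_t^0,\operatorname{tr}X_t^1\}\ge(1-4\delta)m .
\end{aligned}\tag{3}
$$

**Lemma 3.** $\nu\le4\mathcal E_d$.

We will round this program at a cost of $O(\log(1/\epsilon))\nu$. A logarithmic gap occurs even without the slack $\delta$.

**Theorem 3 (Gap of the Relaxation).** *For every integer $L\ge2$, there are an input with $K\le d<2K$ and $d\le L2^{L+1}$, and a finite set $\mathcal G$, such that program (3) with $\delta=0$ has value at most $2$, while $\mathcal E_d\ge L/5$.*

For small $\epsilon$, take the largest $L$ with $L2^{L+1}<1/\epsilon$. Then $\lfloor\epsilon d\rfloor=0$ and the gap is $\Omega(\log(1/\epsilon))$. Both factors in Theorem 2 are therefore optimal for this relaxation.

## 6 Rounding Algorithm for KHDA

### 6.1 Reweighting the Links

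Decompose an optimal solution of (3) into nonzero rank-one terms. This gives links $(u_k,v_k,t_k)$, $1\le k\le N$. Let $e_k,f_k$ attain the minimum in (1), and form

$$U_0=[u_k],\quad U_1=[v_k],\quad E_0=[e_k],\quad E_1=[f_k],\quad D_0=I,\quad D_1=\operatorname{diag}(t_k).$$

Then

$$(B_0U_0-E_0)D_0=(B_1U_1-E_1)D_1,\qquad \|E_0\|_0^2+\|E_1\|_1^2=\nu .\tag{4}$$

Put $F_i=U_i^\top U_i\prec I$. For $\tau\in[0,1]$, define a positive diagonal matrix $D_\tau$ and a matrix $F_\tau$ by

$$D_\tau^2=(1-\tau)D_0^2+\tau D_1^2,\qquad D_\tau F_\tau D_\tau=(1-\tau)D_0F_0D_0+\tau D_1F_1D_1 .$$

The entry $(F_\tau)_{kk}$ is a convex combination of $|u_k|^2$ and $|v_k|^2$, with coefficients depending only on $\tau$ and $t_k$. With $p_k=|u_k|^2+|v_k|^2$, the constraints in (3) give

$$0\preceq F_\tau\prec I,\qquad \operatorname{tr}F_\tau\ge m-4\delta d,\qquad (F_\tau)_{kk}\le p_k,\qquad\sum_kp_k\le2d .\tag{5}$$

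The algorithm maintains weights $\Omega=\operatorname{diag}(\omega_k)\succeq0$, which determine

$$R_\tau=\big((I-F_\tau)^{-1}+\Omega\big)^{-1}.$$

Call $\tau$ *deficient* if $n_+(F_\tau-\theta^2R_\tau)<r$. Increasing $\Omega$ never creates a deficient point. Writing $\mathbf 1_k$ for the $k$th coordinate vector, put

$$\kappa_k=\sum_i\|E_i(I-F_i)\mathbf 1_k\|_i^2,\qquad\text{so that}\qquad\sum_k\kappa_k\le\nu .$$

**Lemma 4.** *If $r\ge1$ and no point is deficient, one can compute $Z_0,Z_1$ with*

$$\operatorname{rank}[Z_0,Z_1]\le2K-r,\qquad \mathcal E(Z_0,Z_1)\le(1+2\theta^{-2})\Big(\nu+\sum_k\kappa_k\omega_k\Big).$$

### 6.2 Reformulation as Interval Covering

For $\beta>0$, let $P_\tau(\beta)$ be the parallel sum [13] of $F_\tau$ and $\beta R_\tau$:

$$\xi^\top P_\tau(\beta)\xi=\min_\zeta\big\{(\xi-\zeta)^\top F_\tau(\xi-\zeta)+\beta\,\zeta^\top R_\tau\zeta\big\}.\tag{6}$$

Let $b_k(\tau)=P_\tau(\theta)_{kk}$ at the current $\Omega$. Let $b_k^0(\tau)$ and $a_k(\tau)$ be $P_\tau(\theta)_{kk}$ and $P_\tau(1)_{kk}$, respectively, at $\Omega=0$. Thus $0\le b_k\le b_k^0\le a_k\le p_k$.

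**Definition 2 (Items).** *An item is a triple $(k,x,\mathcal I)$, where $x=2^{-\ell}p_k>\delta p_k$ for an integer $\ell\ge1$, and $\mathcal I$ is a connected component of*

$$\{\tau:\ a_k(\tau)/32<x\le b_k^0(\tau)/2\}.$$

*Its mass is $x$ and its price is $\kappa_k/x$. It is live at $\tau$ if $\tau\in\mathcal I$ and $b_k(\tau)\ge x$. Buying it adds $1/x$ to $\omega_k$. An item may be bought repeatedly.*

Let $h(\tau)$ be the total mass of the items with $\tau\in\mathcal I$. Then $h\le\sum_kp_k\le2d$. Also let $w(\tau)=\sum_{j\ge r}\lambda_j(F_\tau)$.

**Lemma 5.** *Suppose $r\ge1$.*

*(a) Each pair $(k,x)$ gives at most two items. For every $\Omega$, the points at which an item is live form an interval.*

*(b) If $\tau$ is deficient, then $h(\tau)\ge w(\tau)/4\ge1/8$. The items that contain $\tau$ but are not live there have total mass at most $4\theta w(\tau)$.*

*(c) Suppose that, at the start of each of $T$ successive rounds of purchases, $\tau$ is deficient and some item bought in that round is live at $\tau$. Then $T\le4w(\tau)$.*

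The available mass and the number of purchases needed are thus controlled by the same quantity $w(\tau)$.

### 6.3 The Algorithm

**Algorithm 1.** KHDA With a Small Latent Space

1. If $\operatorname{rank}[B_0,B_1]\le d$, return $B_0,B_1$. Otherwise apply Section 5.1. If $r\le0$, lift and return the reduced $B_0,B_1$.
2. Solve (3), construct the links and items, and set $\Omega=0$.
3. For $j=-3,\ldots,\lfloor\log_2(2d)\rfloor$, repeat the following while some deficient $\tau$ has $2^j\le h(\tau)<2^{j+1}$: buy a cheapest set of items whose live intervals cover all such points.
4. Construct $Z_0,Z_1$ by Lemma 4, lift them, and return them.

**Lemma 6.** *Step 3 ends after $O(d)$ rounds. No point is then deficient, and $\sum_k\kappa_k\omega_k\le2^9\log_2(1/\delta)\,\nu$.*

## 7 Conclusion and Future Works

KHDA can be approximated within a logarithmic factor at every latent dimension, however different its two metrics are. The guarantee concerns the training objective for fixed pseudo labels. Its constant is very large, and we make no experimental claim. Theorem 3 limits the relaxation only, so a constant factor by another method remains possible.

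## Appendix I: Proofs for Section 4

*Proof of Lemma 1.* Given a matching, let $e_k,f_k$ attain (1), and set

$$Z_0=B_0-\sum_ke_ku_k^\top,\qquad Z_1=B_1-\sum_kf_kv_k^\top .$$

The error equals the cost of the matching. The $2K-d$ independent vectors $(u_k,-t_kv_k)$ lie in the kernel of $[Z_0,Z_1]$, so its rank is at most $d$.

Conversely, write an optimum as $Z_i=\Theta\Gamma_i$, where $\Theta$ has $d$ orthonormal columns. For $s>0$, raise to $s$ every singular value of each $\Gamma_i$ that is below $s$. This changes $\sqrt{\mathcal E}$ by at most $s\sqrt{2dq_+}$ and makes both $\Gamma_i$ injective.

The space $\{(u,y):\Gamma_0u=\Gamma_1y\}$ has dimension at least $2K-d$, and both $|u|^2$ and $|y|^2$ are positive definite on it. Simultaneous diagonalization gives $2K-d$ vectors $(u_k,t_kv_k)$ that define a matching. The errors $(B_0-Z_0)u_k$ and $(B_1-Z_1)v_k$ are feasible in (1). By Bessel's inequality, the matching costs at most

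$$\big(\sqrt{\mathcal E_d}+s\sqrt{2dq_+}\big)^2.\tag{7}$$

Let $s\to0$. ∎

*Proof of Lemma 2.* Necessity is immediate. For sufficiency we use Yuan's lemma [14], which is the case $r=1$: if no convex combination of two real quadratic forms is negative semidefinite, then some vector is positive for both.

Replace $H_0$ by $H_0-sI$ and $H_1$ by $H_1-s\operatorname{diag}(1,2,\ldots)$. By compactness, the hypothesis survives for small $s>0$. Except for polynomially many values of $s$, the new $H_0$ is invertible and $H_0^{-1}H_1$ has distinct eigenvalues. Indeed, failure is a polynomial condition on $s$, and it does not occur as $s\to\infty$. It suffices to treat such a pair.

The real invariant lines and planes belonging to the real eigenvalues and conjugate pairs are mutually orthogonal for both forms. On each plane, every nonzero real combination of the forms is nonsingular. Moving through these combinations from $H_0$ to $-H_0$ shows that each has one positive and one negative eigenvalue.

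On each line, the set of $\tau$ with $H_\tau>0$ is empty, $[0,1]$, $[0,\alpha)$, or $(\beta,1]$. Let $g$ count the planes and the lines of type $[0,1]$. Form a bipartite graph that joins a line of type $[0,\alpha)$ to one of type $(\beta,1]$ whenever $\beta<\alpha$. By König's theorem, it has a matching and a vertex cover of the same size $g'$.

Among lines outside the cover, every $\alpha$ is at most every $\beta$. Hence there is a $\tau\in[0,1]$ at which none of them is positive, and $r\le n_+(H_\tau)\le g+g'$.

On each plane, each line of type $[0,1]$, and the span of each matched pair, every $H_\tau$ has a positive direction. Yuan's lemma gives a common positive vector in each of these $g+g'$ spaces. The vectors are orthogonal for both forms, so they span a common positive subspace. The construction needs one eigendecomposition, one bipartite matching, and calculations in dimension two. ∎

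*Proof of Theorem 1.* Fix a $d$-dimensional column space with orthogonal complement $W$. The $Q_i$-orthogonal projection of $B_i$ onto it minimizes the error of branch $i$. The resulting squared operator norm is

$$\max_{0\ne y\in W}\frac{|B_i^\top y|^2}{y^\top Q_i^{-1}y}.$$

Both errors are below $z$ exactly when both $zQ_i^{-1}-B_iB_i^\top$ are positive definite on $W$. By Lemma 2, such a $W$ exists exactly when $n_+(zJ_\tau-S_\tau)\ge n-d$ for every $\tau$. This is equivalent to $\max_\tau\lambda_{d+1}(J_\tau^{-1}S_\tau)<z$. ∎

## Appendix II: Proofs for Section 5

*Proof of Lemma 3.* Apply the proof of Lemma 1 to the reduced input, with $s^2=\underline e/(2dq_+)$. By (7), the matching costs at most $4\mathcal E_d$.

At the optimum, $Z_i$ is a $Q_i$-orthogonal projection of $B_i$. Hence $\|\Gamma_i\|_{\rm op}^2\le\bar e/q_-$, both before and after the perturbation. From $\Gamma_0u_k=t_k\Gamma_1v_k$ we obtain

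$$\max\{t_k^2,t_k^{-2}\}\le\frac{\bar e}{q_-s^2}\le2d\chi^2 .$$

Round $t_k$ up to $t_k'\in\mathcal G$ and replace $v_k$ by $(t_k/t_k')v_k$. By (1), this does not increase the cost. Add the outer product of the resulting pair, multiplied by $1-\delta$, to $X_{t_k'}$. These matrices satisfy (3), because $(1-\delta)(1+\delta)^{-2}\ge1-4\delta$. ∎

*Proof of Theorem 3.* **Construction.** Define unit vectors in $\mathbb R^L$ by $y_L=\mathbf 1_L$ and

$$y_\ell=\sqrt{1-s_\ell}\,\mathbf 1_\ell+\sqrt{s_\ell}\,y_{\ell+1},\qquad s_\ell=\frac{2^\ell-1}{2^{\ell+1}-1}.$$

Then $\langle y_\ell,\mathbf 1_L\rangle^2=(2^\ell-1)/(2^L-1)\ge2^{\ell-L-1}$. Let $K=L2^L$ and $Y_0=0$. On $\mathbb R^K=\mathbb R^L\otimes\mathbb R^{2^L}$, put

$$Y_\ell=\Big(\sum_{j<\ell}\mathbf 1_j\mathbf 1_j^\top+2^{-\ell}y_\ell y_\ell^\top\Big)\otimes I,\qquad G=\mathbf 1_L\mathbf 1_L^\top\otimes I .$$

The identity $2^{-\ell}(1-s_\ell+2^{\ell+1}s_\ell)=1$ and the Cauchy–Schwarz inequality give $Y_\ell\preceq Y_{\ell+1}$. Also $Y_L\preceq I$ and $\operatorname{tr}(GY_L)=1$.

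For $\ell\ge1$, let $m_\ell=\operatorname{tr}Y_\ell=(\ell-1)2^L+2^{L-\ell}$. Take $m=m_L$ and $d=2K-m$. Let $\Pi_\ell$ project onto the first $m_\ell$ coordinates, with $\Pi_0=0$. Let $\Sigma_\ell$ project onto the range of $Y_\ell$. For a large parameter $\Lambda$, define

$$
\begin{aligned}
G_0^0&=\Lambda(I-\Pi_L), & G_j^0&=\Lambda\Pi_j\quad(1\le j\le L),\\
G_L^1&=G, & G_j^1&=\Lambda(I-\Sigma_j)\quad(0\le j<L).
\end{aligned}
$$

For each $j=0,\ldots,L$, give $[B_0,B_1]$ the two blocks of rows $[(G_j^0)^{1/2},0]$ and $[0,\Lambda^{2j}(G_j^1)^{1/2}]$. Take diagonal metrics, with $Q_0=I$ and $Q_1=\Lambda^{-4j}I$ on these rows. Equation (1) becomes

$$c_t(u,v)=\sum_{j=0}^L\big[\phi_j(t)\,u^\top G_j^0u+(1-\phi_j(t))\,v^\top G_j^1v\big],\qquad\phi_j(t)=\frac1{1+t^2\Lambda^{4j}}.\tag{8}$$

**Fractional solution.** For $1\le\ell\le L$, at $t=\Lambda^{1-2\ell}$, take

$$X_t=(\Pi_\ell-\Pi_{\ell-1})\oplus(Y_\ell-Y_{\ell-1}).$$

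This is feasible with $\delta=0$. At this $t$, we have $1-\phi_j\le\Lambda^{-2}$ for $j<\ell$, and $\phi_j\le\Lambda^{-2}$ for $j\ge\ell$. Every other term vanishes except the one involving $G$. The value is therefore $1+O_L(1/\Lambda)$.

**Integral solutions.** Suppose $\mathcal E_d<L/5$ along a sequence $\Lambda\to\infty$. Lemma 1 gives matchings of cost below $L/5$. Pass to a subsequence on which all $u_k$, $v_k$ and $\phi_j(t_k)$ converge, and denote the last limits by $\phi_{jk}$.

The terms with $j=0$ in (8) force $\phi_{0k}=1$ and $u_k\in\operatorname{range}\Pi_L$. The limiting $u_k$ are thus a basis of that range. For $j\ge1$, the inequality $\phi_{jk}>0$ forces $\Pi_ju_k=0$. So at least $m_j$ indices have $\phi_{jk}=0$, and their vectors $v_k$ lie in $\operatorname{range}Y_j$. For $j=L$ this includes every index. Consequently, with $V=\operatorname{span}\{v_k\}$, the compression of $G$ to $V$ has trace at most $L/5$.

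The subspace $y_\ell\otimes\mathbb R^{2^L}$ has codimension $(\ell-1)2^L$ in $\operatorname{range}Y_\ell$. It therefore meets $V$ in dimension at least $2^{L-\ell}$. On this intersection, $v^\top Gv\ge2^{\ell-L-1}|v|^2$. Hence the $2^i$th largest eigenvalue of the compression is at least $2^{-i-1}$ for $0\le i<L$. Its trace is at least $L/4$, a contradiction. ∎

## Appendix III: Proofs for Section 6

We use the following identity, valid for $S\succ0$ and any matrix $V$:

$$\xi^\top(S^{-1}+VV^\top)^{-1}\xi=\min_y\big\{|y|^2+(\xi-Vy)^\top S(\xi-Vy)\big\}.\tag{9}$$

Since $D_\tau$ commutes with $\Omega$, it gives

$$\xi^\top D_\tau R_\tau D_\tau\xi=\min_y\big\{y^\top D_\tau^2y+(\xi-\Omega^{1/2}y)^\top(D_\tau^2-D_\tau F_\tau D_\tau)(\xi-\Omega^{1/2}y)\big\}.$$

This is a minimum of affine functions of $\tau$. Thus $D_\tau R_\tau D_\tau$ is concave in $\tau$, in the semidefinite order. By (6), so is $D_\tau P_\tau(\beta)D_\tau$.

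*Proof of Lemma 4.* Let $H_i=D_i(F_i-\tfrac12\theta^2R_i)D_i$ and $\mu=\tfrac12\theta^2\min_i\lambda_{\min}(D_iR_iD_i)>0$. Concavity gives

$$H_\tau\succeq D_\tau(F_\tau-\theta^2R_\tau)D_\tau+\mu I .$$

No point is deficient, so $\lambda_r(H_\tau)\ge\mu$ for every $\tau$. Lemma 2 supplies $\Xi\in\mathbb R^{N\times r}$ with $\Xi^\top H_i\Xi\succ0$ for both $i$. Put $W_i=D_i\Xi$ and

$$S_i=W_i(W_i^\top F_iW_i)^{-1}W_i^\top,\qquad Z_i=B_i-E_iS_iU_i^\top .$$

Then $Z_iU_iW_i=(B_iU_i-E_i)D_i\Xi$, which is the same for both $i$ by (4). Since $U_0W_0$ has rank $r$, the kernel of $[Z_0,Z_1]$ has dimension at least $r$.

The choice of $\Xi$ gives $W_i^\top(F_i+R_i)W_i\preceq(1+2\theta^{-2})W_i^\top F_iW_i$. For any $A\succ0$ we have $W_i(W_i^\top AW_i)^{-1}W_i^\top\preceq A^{-1}$. Therefore

$$S_i\preceq(1+2\theta^{-2})(F_i+R_i)^{-1}.$$

Apply (9) with $S=R_i^{-1}$, $V=U_i^\top$ and the trial vector $y=U_i\xi$. This yields

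$$(F_i+R_i)^{-1}\preceq I+(I-F_i)\Omega(I-F_i).$$

Finally, $S_iF_iS_i=S_i$, so $\|Z_i-B_i\|_i^2=\operatorname{tr}(E_i^\top Q_iE_iS_i)$. Sum over $i$. ∎

*Proof of Lemma 5.* **(a)** The inequality $P_\tau(\beta)_{kk}\ge x$ says that the concave function $(D_\tau P_\tau(\beta)D_\tau)_{kk}-x(D_\tau^2)_{kk}$ is nonnegative. So every superlevel set of $a_k$, $b_k^0$ or $b_k$ is an interval. The set in Definition 2 is a difference of two intervals, and a live set is an intersection of two.

**(b)** Fix $\tau$ and omit it from the notation. Let $g_j=\lambda_j(F)$ and $w'=\sum_{j<r}(1-g_j)\ge0$. By (5),

$$w-w'=\operatorname{tr}F-(r-1)\ge1+\lfloor\epsilon d\rfloor-4\delta d\ge\max\{1/2,\,64\delta d\}.\tag{10}$$

At $\Omega=0$ we have $R=I-F$. The eigenvalue of $P(\beta)$ corresponding to $g_j$ is then at most $\min\{g_j,\beta(1-g_j)\}$. Hence $\operatorname{tr}P(\beta)\le w+\beta w'$, and

$$\sum_ka_k\le2w,\qquad\sum_kb_k^0\le(1+\theta)w.\tag{11}$$

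At the current $\Omega$, let $\gamma_j$ be the eigenvalues of $R^{-1}F$. In a basis where the forms $R$ and $F$ become $I$ and $\operatorname{diag}(\gamma_j)$, the form $P(\theta)$ becomes $\operatorname{diag}(\theta\gamma_j/(\theta+\gamma_j))$. Deficiency means that at most $r-1$ of the $\gamma_j$ exceed $\theta^2$. Thus $P(\theta)\succeq(1-\theta)F$ on a subspace of codimension at most $r-1$. By interlacing, the orthogonal compression of $F$ to that subspace has trace at least $w$. Therefore

$$\sum_kb_k^0\ge\sum_kb_k\ge(1-\theta)w.\tag{12}$$

Consider the infinite sequence $2^{-\ell}p_k$, $\ell\ge1$. Its terms that are at most $z$ sum to at most $2z$, and to at least $z$ when $z\le p_k/2$. By (10)–(12),

$$h\ge\sum_k\Big(\frac{b_k^0}2-\frac{a_k}{16}-2\delta p_k\Big)\ge\frac{(1-\theta)w}2-\frac w8-\frac w{16}\ge\frac w4\ge\frac18 .$$

If an item with index $k$ contains $\tau$ but is not live there, then $b_k<b_k^0/2$. In that case, all items with index $k$ containing $\tau$ have total mass at most $b_k^0\le2(b_k^0-b_k)$. Summing and using (11) and (12) gives the bound $4\theta w$.

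**(c)** Let $n(\gamma)=\#\{j:\gamma_j>\gamma\}$, and define

$$\Psi=\frac1{\ln(1/\theta)}\int_\theta^1n(\gamma)\,\frac{d\gamma}\gamma .$$

This potential is nondecreasing in $\Omega$, and it is at most $r-1$ while $\tau$ is deficient. At $\Omega=0$,

$$\Psi\ge n(1)=\#\{j:g_j>1/2\}\ge r-1-2w'.$$

We claim that buying a live item $(k,x,\mathcal I)$ raises $\Psi$ by at least $1/2$. The $\gamma_j$ are the eigenvalues of $A=F^{1/2}R^{-1}F^{1/2}$. The purchase adds $x^{-1}F^{1/2}\mathbf 1_k\mathbf 1_k^\top F^{1/2}$ to $A$. By interlacing, the increase $\psi(\gamma)$ of $n(\gamma)$ belongs to $\{0,1\}$. Since $P(\beta)=\beta F^{1/2}(\beta I+A)^{-1}F^{1/2}$, the matrix determinant lemma gives

$$\int_0^\infty\frac{\psi(\gamma)}{\beta+\gamma}\,d\gamma=\ln\Big(1+\frac{P(\beta)_{kk}}{\beta x}\Big).$$

At $\beta=\theta$, the right side is at least $\ln(1/\theta)$, because $b_k\ge x$. At $\beta=1$, it is at most $\ln33$, because $P(1)_{kk}\le a_k<32x$.

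In the integral with $\beta=\theta$, the range $[0,\theta]$ contributes at most $\ln2$. The range $[1,\infty)$ contributes at most

$$\ln33+\int_1^\infty\Big(\frac1{\theta+\gamma}-\frac1{1+\gamma}\Big)d\gamma\le\ln66 .$$

Hence $\int_\theta^1\psi(\gamma)\,d\gamma/\gamma\ge\ln(1/\theta)-\ln132\ge\tfrac12\ln(1/\theta)$, which proves the claim.

In each round, count the live item first. The other purchases cannot lower $\Psi$. Deficiency at the start of round $T$ gives $(T-1)/2\le2w'$. By (10), $T\le4w'+1\le4w$. ∎

*Proof of Lemma 6.* For a nonnegative weighting $\pi$ of the items, its *depth* at $\tau$ is the total weight of the items containing $\tau$. Its *cost* is the sum of weight times price. The weighting by mass has depth $h$ and, by Lemma 5(a), cost at most $2\log_2(1/\delta)\nu$.

Let $\mathcal T_j$ be the set of initially deficient points with $2^j\le h<2^{j+1}$. By Lemma 5(b), the values of $j$ in Step 3 account for all deficient points.

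**Splitting the mass.** We construct weightings $\pi_j$, in increasing order of $j$, whose sum is at most the weighting by mass. Each $\pi_j$ will have depth at least $2^{j-2}$ on $\mathcal T_j$ and at most $2^{j-1}$ everywhere.

The earlier weightings have combined depth at most $2^{j-1}$, so the unused mass has depth at least $2^{j-1}$ on $\mathcal T_j$. Among weightings bounded by the unused mass and having depth at least $2^{j-2}$ on $\mathcal T_j$, choose $\pi_j$ with least total weight.

Suppose its depth exceeds $2^{j-1}$ at some point. Among the items through that point, keep only weight $2^{j-2}$ reaching farthest left and weight $2^{j-2}$ reaching farthest right. Any point that loses weight lies in all the items of one kept group. The lower bound therefore survives, contradicting minimality.

**Paying for a round.** Consider a round of phase $j$ and a currently deficient $\tau\in\mathcal T_j$. Lemma 5(b) gives $w(\tau)<2^{j+3}$. The items live at $\tau$ have $\pi_j$-weight at least

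$$2^{j-2}-4\theta\,2^{j+3}\ge2^{j-3}.$$

Thus $2^{3-j}\pi_j$ is a fractional cover of these points by live intervals. Only finitely many distinct covering constraints occur. Their matrix has the consecutive-ones property and is totally unimodular [15]. Hence an integral cover exists with price at most $2^{3-j}\operatorname{cost}(\pi_j)$, and a cheapest cover can be found in polynomial time.

A point of $\mathcal T_j$ that is deficient at the start of a round was deficient, and was covered, in every earlier round of the phase. By Lemma 5(c), phase $j$ has at most $2^{j+5}$ rounds. There are therefore $O(d)$ rounds in all, and

$$\sum_k\kappa_k\omega_k\le2^8\sum_j\operatorname{cost}(\pi_j)\le2^9\log_2(1/\delta)\,\nu .\qquad∎$$

## Appendix IV: Proof of Theorem 2

The early returns in Step 1 satisfy the theorem by (2). Otherwise, Lemmas 4 and 6 give rank at most $2K-r=d+\lfloor\epsilon d\rfloor$. Together with Lemma 3 and (2), they bound the error on the original input by

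$$\Big[1+4(1+2^{33})\big(1+2^9\log_2(128/\epsilon)\big)\Big]\mathcal E_d\le C\log(1/\epsilon)\,\mathcal E_d .$$

The grid has $O(\epsilon^{-1}\log(2d\chi))$ points. There are $N\le2K|\mathcal G|$ links and at most $2N\log_2(1/\delta)$ items.

The functions $a_k,b_k^0,b_k$ and the entries of $D_\tau(F_\tau-\theta^2R_\tau)D_\tau$ are rational in $\tau$, of degree polynomial in $N$. The inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. So univariate root finding divides $[0,1]$ into polynomially many points and open intervals on which $h$, deficiency and liveness are constant. Each of the $O(d)$ rounds is thus an interval covering problem of polynomial size. Step 4 takes polynomial time by Lemma 2, using the margin $\mu$ from the proof of Lemma 4. ∎
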